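\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\bx}{\bar{x}}

\begin{document}

\title{The cost of proximal determination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex function on $\R^n$ that is minimized at the origin is determined, up to a constant, by the norm of its proximal operator. We ask how many values of this norm are needed to compute one proximal point. For every fixed relative error below $1/2$, the answer is $\Theta(n)$ with randomization and $e^{\Theta(n)}$ without it. The error $1/2$ requires no evaluation at all.
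\end{abstract}

\section{Introduction}

Let $\R^n$, $n\geq 2$, carry its Euclidean inner product and norm, and let $\Gamma_0(\R^n)$ be the class of proper, convex and lower semicontinuous functions on it. Moreau \cite{Moreau} showed that $\prox_f$ determines $f\in\Gamma_0(\R^n)$ up to a constant. Vilches \cite[Proposition 4.1]{Vilches} found, in any Hilbert space, that one number per point is enough:

\begin{Theorem}[Vilches]\label{vilches}
Let $f,g\in\Gamma_0(\R^n)$ be finite at the origin. If
$$
\|\prox_f(x)\|=\|\prox_g(x)\|\quad\text{for all }x\in\R^n,
$$
then $f-f(0)=g-g(0)$.
\end{Theorem}

\noindent This theorem rests on the determination of convex functions by the norm of their gradients \cite{BCD,PSV}. The latter has been extended to metric spaces \cite{DS} and to classes of functions unbounded from below \cite{DST}, and it is stable under uniform perturbations \cite{DD}. All these results use the data on a continuum of points.

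By Theorem \ref{vilches}, the \emph{direction} of a proximal point is encoded in the \emph{lengths} of the other proximal points. How many lengths does it take to find it? To our knowledge, this has not been asked. Combining the stability argument of \cite{DD} with a net gives a bound that is exponential in $n$ (Proposition \ref{net}), and we know of no better bound in the literature.

We answer the question for functions minimized at the origin, such as norms and indicator functions of closed convex sets containing $0$. For a unit vector $\bx$, the guess $\bx/2$ is always within $1/2$ of $\prox_f(\bx)$. We prove that a deterministic method reading $N$ lengths has worst-case error at least
$$
\frac12-\frac{14\log(N+2)}{n-1},
$$
so subexponentially many lengths are asymptotically worthless to it (Proposition \ref{det}). In contrast, a randomized method reaches any error $\varepsilon$ with $O(n\varepsilon^{-8})$ lengths, with no smoothness or strong convexity assumed of $f$ (Theorem \ref{algorithm}). Both complexities have the optimal order in $n$, the deterministic one on the logarithmic scale (Theorem \ref{main}). A power of $1/\varepsilon$ is also necessary, but we do not find its optimal exponent.

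Our method applies the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{CMO}, in the derivative-free form of Kornowski and Shamir \cite{KS}, to an action functional. The link between gradient flows and this functional is studied in \cite{BCD,BDL}. Here the action is neither convex nor smooth, and such algorithms only find points that are approximately stationary in the sense of Goldstein. The new step is that \emph{every} such path of bounded action reveals the proximal point, with constants independent of $n$ (Proposition \ref{principle}). For finding Goldstein stationary points of general Lipschitz functions, an exponential cost of determinism was recently proved in \cite{Kornowski,DY}. Those lower bounds concern a different task and a larger class of oracles. Ours combines the classical resisting oracle \cite{NY} with smooth convex interpolation \cite{THG}: on a finite set of subexponential size, a multiple of a reflection passes for a proximal operator.

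Section \ref{prelim} fixes the model and recalls the tools. Section \ref{reconstruction} contains the reconstruction principles and the upper bounds. In Section \ref{determination} we prove the lower bounds, collect the results, show that the hypothesis on the origin cannot be dropped, and treat the values of $f$.

\section{Preliminaries}\label{prelim}

We write $\B$ for the closed unit ball, $I$ for the identity, $\delta_C$ for the indicator function of a set $C$, and
$$
\prox_f(x)=\operatorname{argmin}_{y}\Big\{f(y)+\tfrac12\|x-y\|^2\Big\},\qquad
\F=\{f\in\Gamma_0(\R^n): f(0)=\min f=0\}.
$$
Fix a unit vector $\bx$. A \emph{query} at $x\in\R^n$ returns the exact value of $\|\prox_f(x)\|$. A \emph{method with $N$ queries} chooses at most $N$ points, each as a function of the previous answers, and then outputs a vector $p$. A \emph{randomized} method is measurable and may also use a random seed independent of $f$. The \emph{error} of a method is
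$$
\sup_{f\in\F}\E\|p-\prox_f(\bx)\|.
$$
Let $N_{\rm det}(n,\varepsilon)$ and $N_{\rm ran}(n,\varepsilon)$ be the least $N$ for which a deterministic, respectively randomized, method has error at most $\varepsilon$. Since $\prox_f$ is firmly nonexpansive and fixes $0$,
\begin{equation}\label{trivial}
\|\prox_f(\bx)-\bx/2\|\leq 1/2\quad\text{for all }f\in\F.
\end{equation}

The proximal operator of $t^{-2}f(t\,\cdot)$ is $t^{-1}\prox_f(t\,\cdot)$, so for a general $\bx$ our results hold with the error measured relative to $\|\bx\|$. They also cover the data $\|\prox_f(x)-x_0\|$, for any $f\in\Gamma_0(\R^n)$, once some $v_0\in\partial f(x_0)$ is known. Indeed, $f(x_0+\cdot)-f(x_0)-\langle v_0,\cdot\rangle$ lies in $\F$ and has the proximal operator $\prox_f(\cdot+x_0+v_0)-x_0$.

We use the following description of proximal operators (see \cite{Moreau,BC}). The star denotes Legendre--Fenchel conjugation.

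\begin{proposition}[Moreau]\label{potential}
The map $f\mapsto u_f:=(f+\frac12\|\cdot\|^2)^*$ is a bijection from $\F$ onto the set of convex functions $u\colon\R^n\to\R$ with nonexpansive gradient such that $u(0)=\min u=0$. Moreover, $\nabla u_f=\prox_f$. A finite convex function $u$ has a nonexpansive gradient if and only if $\frac12\|\cdot\|^2-u$ is convex.
\end{proposition}

By \cite[Theorem 4]{THG}, finitely many values $c_i$ and gradients $p_i$ at points $z_i$ are those of a convex function with nonexpansive gradient if and only if
$$
c_i-c_j-\langle p_j,z_i-z_j\rangle\geq\tfrac12\|p_i-p_j\|^2\quad\text{for all }i,j.
$$
For data taken from a quadratic form, this and Proposition \ref{potential} give the next statement.

\begin{proposition}\label{interpolation}
Let $Z\subset\R^n$ be a finite set containing $0$, and let $S$ be a symmetric matrix such that $\langle Sh,h\rangle\geq\|Sh\|^2$ for all $h\in Z-Z$. Then there is $f\in\F$ with $\prox_f(z)=Sz$ and $u_f(z)=\frac12\langle Sz,z\rangle$ for all $z\in Z$.
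\end{proposition}

Finally, let $w$ be uniform on the unit sphere of $\R^d$. By \cite[Lemma 2.2]{Ball},
\begin{equation}\label{cap}
\mathbb{P}\big(|\langle w,z\rangle|>s\|z\|\big)\leq 2e^{-ds^2/2}\quad\text{for }z\in\R^d,\ 0\leq s<1.
\end{equation}
If $d\geq2$, the Poincar\'e inequality on the sphere gives
\begin{equation}\label{poincare}
\E\,\psi(w)^2\leq \ell^2/(d-1)\quad\text{for every odd $\ell$-Lipschitz function }\psi.
\end{equation}

\section{Reconstruction principles}\label{reconstruction}

Fix $f\in\F$, and put $P=\prox_f$ and $V=\frac12\|P\|^2$. A query amounts to a value of $V$. The following computation motivates this section. If $P$ is smooth and $\ddot\gamma=\nabla V(\gamma)$, then $R=\dot\gamma-P(\gamma)$ satisfies $\dot R=-\nabla P(\gamma)R$, so $\|R\|$ is nonincreasing. Hence, if $\int_0^T(\frac12\|\dot\gamma\|^2+V(\gamma))$ is bounded, the final velocity $\dot\gamma(T)$ is within $O(T^{-1/2})$ of $P(\gamma(T))$. We need a version of this fact for nonsmooth $P$ and approximately stationary paths.

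Let $\tau\leq 1/2$ be the reciprocal of a positive integer, and set
$$
T=\tau^{-2},\qquad \rho=\tau^3 .
$$
Let $Q(x)$ and $W(x)$ be the averages of $P$ and $V$ over $x+\rho\B$. Both are of class $C^1$. The Jacobian $A=\nabla Q$ is the average of the almost everywhere defined Hessian of $u_f$, so it is symmetric and $0\preceq A\preceq I$. We estimate $\nabla W$ by the two-point formula of \cite{Shamir}, which costs two queries:
$$
\xi(x,w)=\frac{n}{2\rho}\big(V(x+\rho w)-V(x-\rho w)\big)\,w .
$$

\begin{lemma}\label{smoothing}
We have $\|Q-P\|\leq\rho$, $\ \|Q\|^2\leq 2W\leq\|Q\|^2+\rho^2$ and $\|\nabla W-AQ\|\leq\rho$. If $w$ is uniform on the unit sphere, then
$$
\E\,\xi(x,w)=\nabla W(x),\qquad \E\|\xi(x,w)\|^2\leq 8nW(x)+16n\rho^2 .
$$
\end{lemma}

\begin{proof}
Since $P$ is nonexpansive, $\|Q-P\|\leq\rho$, and the variance $2W(x)-\|Q(x)\|^2$ of $P$ on $x+\rho\B$ lies in $[0,\rho^2]$. The vector $\nabla W(x)-A(x)Q(x)$ is the average of $\nabla P(y)(P(y)-Q(x))$ over that ball, so its norm is at most $\rho$. The formula for $\E\,\xi$ is the divergence theorem. The function $w\mapsto(V(x+\rho w)-V(x-\rho w))/(2\rho)$ is odd and $(\|Q(x)\|+2\rho)$-Lipschitz on $\B$. By \eqref{poincare},
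$$
\E\|\xi(x,w)\|^2\leq\frac{n^2}{n-1}(\|Q(x)\|+2\rho)^2\leq 2n\,(4W(x)+8\rho^2),
$$
as claimed.
\end{proof}

Let $Y$ be the space of continuous paths $\eta\colon[0,T]\to\R^n$ with $\eta(0)=0$ that are affine between consecutive multiples of $\tau$. Write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$ and uniform norms. We make $Y$ a Euclidean space by setting $\|\eta\|_Y^2=\|\dot\eta\|_2^2+\tau^2\|\eta\|_2^2$. Then
\begin{equation}\label{norms}
\|\eta\|_2\leq\tau^{-1}\|\eta\|_Y,\qquad
\|\eta\|_\infty^2\leq2\|\eta\|_2\|\dot\eta\|_2\leq\tau^{-1}\|\eta\|_Y^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection of $Y$ onto $X=\{\eta\in Y:\eta(T)=0\}$. Define $\Lambda\colon\R^n\to Y$ by $(\Lambda v)(t)=tv/T$. Its squared norm is $\tau^2+1/3\leq1$, and $\Lambda^*$ denotes its adjoint. The action
$$
J(\gamma)=\int_0^T\Big(\tfrac12\|\dot\gamma\|^2+W(\gamma)\Big)dt
$$
is nonnegative and of class $C^1$ on $Y$. The next result is our reconstruction principle.

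\begin{proposition}\label{principle}
Let $\gamma,\gamma_1,\dots,\gamma_M\in Y$ be paths ending at $\bx$, with $\|\gamma_i-\gamma\|_Y\leq\tau^2$ for all $i$. Then $G=\frac1M\sum_i\nabla J(\gamma_i)$ satisfies
$$
\|\Lambda^*G-\prox_f(\bx)\|\leq4\|\Pi G\|_Y+5\tau\sqrt{J(\gamma)}+10\tau .
$$
\end{proposition}

\begin{proof}
Fix a unit vector $v$, and put
$$
A_i=A(\gamma_i),\qquad \bar A=\frac1M\sum_iA_i,\qquad R_i=\dot\gamma_i-Q(\gamma_i),\qquad R=\dot\gamma-Q(\gamma).
$$
Lemma \ref{smoothing} and \eqref{norms} give $\|R\|_2\leq2\sqrt{J(\gamma)}$ and $\|R_i-R\|_2\leq\tau^2+\tau\leq2\tau$. Extend $\langle G,\cdot\rangle_Y$ to all Lipschitz paths by
$$
L(\eta)=\frac1M\sum_i\int_0^T\big(\langle\dot\gamma_i,\dot\eta\rangle+\langle\nabla W(\gamma_i),\eta\rangle\big)dt .
$$
If $\eta(0)=0$ and $\eta(T)=v$, then $\langle Q(\bx),v\rangle=\int_0^T(\langle A_i\dot\gamma_i,\eta\rangle+\langle Q(\gamma_i),\dot\eta\rangle)dt$ for each $i$. By the symmetry of $A_i$,
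\begin{equation}\label{identity}
L(\eta)-\langle Q(\bx),v\rangle=\frac1M\sum_i\int_0^T\Big(\langle R_i,\dot\eta-A_i\eta\rangle+\langle(\nabla W-AQ)(\gamma_i),\eta\rangle\Big)dt .
\end{equation}

To choose $\eta$, solve $\dot\zeta=\bar A\zeta$ with $\zeta(T)=v$. Since $\frac{d}{dt}\|\zeta\|^2=2\langle\bar A\zeta,\zeta\rangle\geq0$, we have $\|\zeta\|_\infty\leq1$ and $\int_0^T\langle\bar A\zeta,\zeta\rangle dt\leq\frac12$. As $A_i^2\preceq A_i$,
$$
\|\bar A\zeta\|_2^2\leq\frac1M\sum_i\|A_i\zeta\|_2^2\leq\frac12 .
$$
Take $\eta(t)=t\zeta(t)/T$. Then $\dot\eta-\bar A\eta=\zeta/T$, and
$$
\|\zeta/T\|_2\leq\tau,\qquad\|\eta\|_\infty\leq1,\qquad\|\dot\eta\|_2\leq2,\qquad\frac1M\sum_i\|\dot\eta-A_i\eta\|_2\leq3 .
$$
Writing $R_i=R+(R_i-R)$ in \eqref{identity}, we obtain
\begin{equation}\label{first}
|L(\eta)-\langle Q(\bx),v\rangle|\leq\|R\|_2\|\zeta/T\|_2+6\tau+\rho T\leq2\tau\sqrt{J(\gamma)}+7\tau .
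\end{equation}

Let $\tilde\eta\in Y$ agree with $\eta$ at the multiples of $\tau$. On each cell of this grid, the derivative of $\tilde\eta$ is the mean of $\dot\eta$. Therefore $\|\eta-\tilde\eta\|_2\leq\tau\|\dot\eta\|_2\leq2\tau$ and $\|\tilde\eta\|_Y^2\leq4+\tau^2T=5$. Since $\dot\gamma_i$ is constant on each cell, the terms with $\dot\gamma_i$ do not contribute to $L(\eta-\tilde\eta)$. Moreover,
$$
\|\nabla W(\gamma_i)\|_2\leq\|Q(\gamma)\|_2+\|\gamma_i-\gamma\|_2+\rho\sqrt T\leq\sqrt{2J(\gamma)}+1 .
$$
Hence
\begin{equation}\label{second}
|L(\eta)-L(\tilde\eta)|\leq2\tau\big(\sqrt{2J(\gamma)}+1\big).
\end{equation}
Finally, $\tilde\eta-\Lambda v$ lies in $X$ and has norm at most $\sqrt5+1\leq4$, so $|L(\tilde\eta)-\langle\Lambda^*G,v\rangle|\leq4\|\Pi G\|_Y$. Add this to \eqref{first} and \eqref{second}, use $\|Q(\bx)-P(\bx)\|\leq\tau$, and maximize over $v$.
\end{proof}

It remains to find paths for which $\Pi G$ is small. We use the scheme of \cite{CMO,KS}. We include its analysis because here the variance depends on the action, which must be kept bounded.

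\begin{Theorem}\label{algorithm}
There is a randomized method with $64n\tau^{-8}$ queries and error at most $70\tau$.
\end{Theorem}

\begin{proof}
Put $M=32n\tau^{-5}$, $h=\tau/M^2$ and $B=\{\Delta\in X:\|\Delta\|_Y\leq\tau^2/M\}$. A \emph{round} starts from a path $\gamma\in Y$ ending at $\bx$, with $y_0=\gamma$ and $\Delta_1=0$. For $i=1,\dots,M$, draw $s_i\in[0,1]$, $t_i\in[0,T]$ and a unit vector $w_i$, uniformly and independently. Set
$$
\gamma_i=y_{i-1}+s_i\Delta_i,\qquad y_i=y_{i-1}+\Delta_i,\qquad \Delta_{i+1}=\operatorname{proj}_B(\Delta_i-hG_i),
$$
where $G_i\in Y$ is defined by
$$
\langle G_i,\eta\rangle_Y=\int_0^T\langle\dot\gamma_i,\dot\eta\rangle dt+T\big\langle\xi(\gamma_i(t_i),w_i),\eta(t_i)\big\rangle\quad\text{for all }\eta\in Y.
$$
The round returns $y_M$ and $\hat G=\frac1M\sum_iG_i$. The method runs $K=\tau^{-3}$ rounds. The first starts from $t\mapsto\max\{0,t-T+1\}\bx$, and each later one starts from the path returned by its predecessor. The output is the average of the $K$ vectors $\Lambda^*\hat G$. This takes $2MK=64n\tau^{-8}$ queries.

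Consider one round, conditionally on its initial path $\gamma$. Every $\gamma_i$ ends at $\bx$ and satisfies $\|\gamma_i-\gamma\|_Y\leq\tau^2$. By Lemma \ref{smoothing} and \eqref{norms},
$$
J(\gamma_i)\leq\|\dot\gamma\|_2^2+\tau^4+\|Q(\gamma)\|_2^2+\tau^2+\tfrac12\rho^2T\leq2J(\gamma)+1 .
$$
Given the past and $s_i$, the vector $G_i$ has mean $\nabla J(\gamma_i)$, and its second moment is at most
$$
2\|\dot\gamma_i\|_2^2+\frac{2T}{\tau}\int_0^T\big(8nW(\gamma_i)+16n\rho^2\big)dt
\leq16n\tau^{-3}(1+J(\gamma_i))\leq\tau^2M(1+J(\gamma)).
$$
Let $G$ be as in Proposition \ref{principle}. Since martingale differences are orthogonal,
\begin{equation}\label{noise}
\E\|\hat G-G\|_Y^2\leq\tau^2(1+J(\gamma)).
\end{equation}
For every $\Delta\in B$, the nonexpansiveness of $\operatorname{proj}_B$ gives
$$
2h\langle G_i,\Delta_i-\Delta\rangle_Y\leq\|\Delta_i-\Delta\|_Y^2-\|\Delta_{i+1}-\Delta\|_Y^2+h^2\|G_i\|_Y^2 .
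$$
Summing over $i$ and choosing $\Delta$ to minimize $\langle\hat G,\Delta\rangle_Y$, we get
$$
\sum_i\langle G_i,\Delta_i\rangle_Y\leq-\tau^2\|\Pi\hat G\|_Y+\frac{\tau^3}{2}+\frac h2\sum_i\|G_i\|_Y^2 .
$$
Because $s_i$ is uniform, $\E\langle G_i,\Delta_i\rangle_Y=\E[J(y_i)-J(y_{i-1})]$. Consequently,
\begin{equation}\label{descent}
1+\E J(y_M)\leq(1+\tau^3)(1+J(\gamma))-\tau^2\,\E\|\Pi\hat G\|_Y .
\end{equation}

Now take full expectations. Let $a_j$ be the expectation of $1+J$ after $j$ rounds. Since $\|P(x)\|\leq\|x\|$, we have $2W(x)\leq\|x\|^2+\rho^2$, and so $a_0\leq1+\frac12+\frac16+\frac12\rho^2T\leq2$. By \eqref{descent}, $a_j\leq2(1+\tau^3)^K\leq6$ for $j\leq K$. Summing \eqref{descent} shows that the average of $\E\|\Pi\hat G\|_Y$ over the rounds is at most $(2+6)/(\tau^2K)=8\tau$. In each round, Proposition \ref{principle} and $\|\Lambda^*\|\leq1$ yield
$$
\|\Lambda^*\hat G-P(\bx)\|\leq5\|\hat G-G\|_Y+4\|\Pi\hat G\|_Y+5\tau\sqrt{J(\gamma)}+10\tau .
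$$
Averaging over the rounds and using \eqref{noise}, we bound the error by $(5\sqrt6+32+5\sqrt5+10)\tau\leq70\tau$.
\end{proof}

In the nodal basis, the Gram matrices of $X$ and $Y$ are tridiagonal in each coordinate. A step therefore costs $O(n\tau^{-3})$ arithmetic operations, and the total work is polynomial as well.

For deterministic methods, we adapt the stability argument of Daniilidis and Drusvyatskiy \cite[Theorem 3.1]{DD}.

\begin{proposition}\label{net}
For $0<\varepsilon<1$, we have $N_{\rm det}(n,\varepsilon)\leq(12/\varepsilon)^{4n}$.
\end{proposition}

\begin{proof}
Let $\sigma=(\varepsilon/7)^4$. Query a $(\sigma/2)$-net of $2\B$ with at most $(1+8/\sigma)^n\leq(12/\varepsilon)^{4n}$ points. Output $\prox_g(\bx)$, where $g\in\F$ is any function consistent with the answers. Then $\|\nabla u_f\|$ and $\|\nabla u_g\|$ differ by at most $\sigma$ on $2\B$.

Let $\dot x=-\nabla u_g(x)$ with $x(0)\in2\B$. This curve stays in $2\B$, and $\int_0^\infty\|\dot x\|^2dt\leq u_g(x(0))\leq2$. So $\|\dot x(t)\|\leq\sqrt\sigma$ for some $t\leq2/\sigma$. By convexity, $u_f(x(t))\leq2\|\nabla u_f(x(t))\|\leq2(\sigma+\sqrt\sigma)$. Thus $\phi=u_f-u_g$ satisfies
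$$
\phi(x(0))=\phi(x(t))+\int_0^t\langle\nabla u_f-\nabla u_g,\nabla u_g\rangle(x(s))\,ds\leq2(\sigma+\sqrt\sigma)+\sigma\sqrt{2t}\leq6\sqrt\sigma .
$$
By symmetry, $|\phi|\leq6\sqrt\sigma$ on $2\B$. Also, $|\phi(\bx+z)-\phi(\bx)-\langle\nabla\phi(\bx),z\rangle|\leq\frac12\|z\|^2$ for all $z$. Applying this to $\pm z$, with $z$ parallel to $\nabla\phi(\bx)$ and of length $\sigma^{1/4}$, gives $\|\nabla\phi(\bx)\|\leq7\sigma^{1/4}=\varepsilon$.
\end{proof}

\section{Determination from finitely many norms}\label{determination}

We begin with the deterministic lower bound. A reflection changes no length. The next lemma provides mirrors that move $\bx$ appreciably, although every secant of a given finite set makes a controlled angle with them.

\begin{lemma}\label{mirror}
Let $Z\subset\R^n$ have at most $N+2$ points, and assume that $s^2:=4\log(N+2)/(n-1)<1$. Then there is a unit vector $b\perp\bx$ such that, for every $\alpha\in[0,1]$, the unit vectors $a_\pm=\alpha\bx\pm\sqrt{1-\alpha^2}\,b$ satisfy
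$$
\langle a_\pm,h\rangle^2\leq(\alpha^2+s^2)\|h\|^2\quad\text{for all }h\in Z-Z .
$$
\end{lemma}

\begin{proof}
Let $h'$ denote the projection of $h$ onto $\bx^\perp$, and draw $b$ uniformly from the unit sphere of $\bx^\perp$. By \eqref{cap}, the inequality $|\langle b,h'\rangle|\leq s\|h'\|$ fails with probability at most $2(N+2)^{-2}$. The set $Z$ has fewer than $(N+2)^2/2$ pairs of points, so some $b$ satisfies this inequality for all $h\in Z-Z$. Then $|\langle a_\pm,h\rangle|\leq\alpha|\langle\bx,h\rangle|+s\|h'\|$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\begin{proposition}\label{det}
Every deterministic method with $N$ queries has error at least
$$
\frac12-\frac{14\log(N+2)}{n-1}.
$$
\end{proposition}

\begin{proof}
With $s$ as in Lemma \ref{mirror}, the claimed bound is $\frac12(1-7s^2)$, so we may assume $s^2<1/7$. Put $\kappa=1/\sqrt2$. Run the method on $f_0=\frac{\sqrt2-1}{2}\|\cdot\|^2$, whose proximal operator is $\kappa I$. Let $Z$ consist of $0$, $\bx$ and the queried points. Apply Lemma \ref{mirror} with $\alpha^2=(1-\kappa)/2-s^2>0$, and define
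$$
S_\pm=\kappa\,(I-2a_\pm a_\pm^{\top}).
$$
Then $\|S_\pm x\|=\kappa\|x\|$ for every $x$. For $h\in Z-Z$,
$$
\langle S_\pm h,h\rangle\geq\kappa\big(1-2(\alpha^2+s^2)\big)\|h\|^2=\kappa^2\|h\|^2=\|S_\pm h\|^2 .
$$
Proposition \ref{interpolation} gives $f_\pm\in\F$ with $\prox_{f_\pm}=S_\pm$ on $Z$. On $f_+$ and $f_-$ the method receives the same answers as on $f_0$, so it makes the same queries and gives the same output. Since $1-2\alpha^2=\kappa+2s^2$, its error is at least
$$
\tfrac12\|S_+\bx-S_-\bx\|=2\kappa\alpha\sqrt{1-\alpha^2}=\tfrac12\sqrt{1-8\kappa s^2-8s^4}\geq\tfrac12(1-7s^2),
$$
where we used $8\kappa+8s^2\leq7$.
\end{proof}

For randomized methods, we construct random functions about which a query reveals only one linear measurement. The next lemma is a standard rotation invariance argument.

\begin{lemma}\label{linear}
Let $d=n-1$, and let $b_1,\dots,b_m$ be independent and uniform on the unit sphere of $\bx^\perp$. Suppose that a vector $z$ is computed from a random seed and at most $N$ measurements $\langle b_j,x\rangle$, the pairs $(j,x)$ being chosen adaptively.
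\begin{itemize}
\item[(a)] If $m=1$, then $\E\|z-b_1\|\geq1-N/d$.
\item[(b)] If $N\leq md/8$, then $\E\|z-\sum_jb_j\|\geq\sqrt m/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix the seed. We may assume that the vectors against which each $b_j$ is measured are orthonormal in $\bx^\perp$. Let $b_j'$ be the component of $b_j$ orthogonal to them. By induction on the number of measurements, given the answers, the $b'_j$ are independent, and each is uniform on a centered sphere of known radius in the unmeasured subspace. This has two consequences. First, by symmetry,
$$
\E\Big\|z-\sum_jb_j\Big\|\geq\E\Big\|\sum_jb_j'\Big\|.
$$
Second, a measurement of $b_j$ that follows $k$ earlier ones lowers $\|b_j'\|^2$ by $\|b'_j\|^2/(d-k)$ in conditional expectation.

For (a), we may assume that exactly $N<d$ measurements are made. Then
$$
\E\|b_1'\|\geq\E\|b_1'\|^2=\prod_{k=0}^{N-1}\Big(1-\frac1{d-k}\Big)=1-\frac Nd .
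$$
For (b), put $\Sigma=\sum_j\|b_j'\|^2\leq m$. The measurements with $k\leq d/2$ lower $\E\Sigma$ by at most $2N/d$ in total. The others concern at most $2N/d$ indices, each of which loses at most $1$. So $\E\Sigma\geq m-4N/d\geq m/2$. Given the answers, $\|\sum_jb_j'\|$ has second moment $\Sigma$ and fourth moment at most $3\Sigma^2$. By H\"older's inequality, its conditional mean is at least $\sqrt{\Sigma/3}\geq\Sigma/\sqrt{3m}$. Taking expectations proves (b).
\end{proof}

We also need to realize prescribed data as the norm of a proximal operator. Related convexity criteria appear in \cite{BCD,BDL}.

\begin{lemma}\label{realization}
Let $V\in C^2(\R^n)$ satisfy $V(0)=\min V=0$ and $\frac18I\preceq\nabla^2V\preceq I$. On $H=H^1(0,\infty;\R^n)$, define $\mathcal I(\gamma)=\int_0^\infty(\frac12\|\dot\gamma\|^2+V(\gamma))dt$. Then there is $f\in\F$ with $\frac12\|\prox_f\|^2=V$, and the minimizer $\gamma$ of $\mathcal I$ subject to $\gamma(0)=x$ satisfies
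\begin{equation}\label{variation}
\mathcal I'(\gamma)\eta=\langle\prox_f(x),\eta(0)\rangle\quad\text{for all }\eta\in H .
\end{equation}
\end{lemma}

\begin{proof}
The functional $\mathcal I$ is differentiable and strongly convex. Hence $u(x)=\min\{\mathcal I(\gamma):\gamma(0)=x\}$ is attained, $u$ is convex, and $u(0)=\min u=0$. The competitors $\gamma\pm e^{-t}z$ show that $u(x+z)+u(x-z)-2u(x)\leq\|z\|^2$. So $\frac12\|\cdot\|^2-u$ is convex, and $u=u_f$ for some $f\in\F$ by Proposition \ref{potential}. The nonnegative functional $\eta\mapsto\mathcal I(\eta)-u(\eta(0))$ vanishes at $\gamma$, which gives \eqref{variation}. Therefore $\ddot\gamma=\nabla V(\gamma)$ and $\dot\gamma(0)=-\prox_f(x)$. The energy $\frac12\|\dot\gamma\|^2-V(\gamma)$ is constant and integrable on $(0,\infty)$, so it vanishes. At $t=0$ this reads $\frac12\|\prox_f(x)\|^2=V(x)$.
\end{proof}

\begin{proposition}\label{ran}
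There is an absolute constant $c_0>0$ such that every randomized method with $N$ queries has error at least
$$
\max\Big\{\frac12\Big(1-\frac N{n-1}\Big),\ c_0\Big(1+\frac{8N}{n-1}\Big)^{-3/2}\Big\}.
$$
\end{proposition}

\begin{proof}
Let $d$ and $b_j$ be as in Lemma \ref{linear}. For the first bound, let $f$ be the indicator function of the line spanned by $\bx+b_1$. A query at $x$ returns $|\langle\bx+b_1,x\rangle|/\sqrt2$, and $\prox_f(\bx)=(\bx+b_1)/2$. So Lemma \ref{linear}(a) applies.

For the second bound, let $m=\lfloor8N/d\rfloor+1$. Fix a smooth $\varphi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,\frac1{64}]$ and to $0$ on $[\frac1{16},\infty)$. For a unit vector $b$, the function $\psi_b(x)=\varphi(\|x\|^2)\langle b,x\rangle$ is supported in $\frac14\B$, and its Hessian is bounded in operator norm by an absolute constant $C_0$. Put $\beta=1/(128C_0)$, $s_j=\frac12+\frac{2j-1}{4m}$ and
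$$
\Psi(x)=\frac{\beta}{m^2}\sum_{j=1}^m\psi_{b_j}\big(m(x-s_j\bx)\big),\qquad V=\tfrac18\|\cdot\|^2+\Psi .
$$
The supports of the summands avoid $0$ and have disjoint interiors. Hence $\|\nabla^2\Psi\|\leq1/128$, and Lemma \ref{realization} provides a random $f\in\F$. Each query is determined by at most one measurement $\langle b_j,x\rangle$.

Let $\gamma$ be the minimizer of $\mathcal I$ with $\gamma(0)=\bx$, and let $\gamma_0(t)=e^{-t/2}\bx$. Testing \eqref{variation} with $\eta=e^{-t/2}z$, $z\in\R^n$, and integrating by parts gives
\begin{equation}\label{formula}
\prox_f(\bx)=\frac{\bx}{2}+\int_0^\infty e^{-t/2}\,\nabla\Psi(\gamma(t))\,dt .
\end{equation}
Since $b_j\perp\bx$, we have $\nabla\Psi(\gamma_0)=\sum_j\mu_jb_j$, where $\mu_j(t)=\frac\beta m\varphi(m^2(e^{-t/2}-s_j)^2)$. For every $j$,
$$
\int_0^\infty e^{-t/2}\mu_j\,dt=\omega:=\frac{2\beta}{m^2}\int_\R\varphi(s^2)\,ds\geq\frac{\beta}{2m^2}.
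$$
As $e^{-t/2}\geq\frac12$ on the support of $\mu_j$ and $\|\eta\|_\infty\leq\|\eta\|_H$, the functionals $\ell_j(\eta)=\int_0^\infty\mu_j\langle b_j,\eta\rangle dt$ have norm at most $2\omega$ on $H$. They are independent and centered, so $\E\|\sum_j\ell_j\|\leq2\omega\sqrt m$. The path $\eta=\gamma_0-\gamma$ vanishes at $0$, and $\ddot\gamma_0=\gamma_0/4$. Thus strong convexity gives
$$
\tfrac18\|\eta\|_H^2\leq\big(\mathcal I'(\gamma_0)-\mathcal I'(\gamma)\big)\eta=\mathcal I'(\gamma_0)\eta=\sum_j\ell_j(\eta),
$$
and $\E\|\gamma-\gamma_0\|_H\leq16\omega\sqrt m$. By \eqref{formula} and the Cauchy--Schwarz inequality,
$$
\E\Big\|\prox_f(\bx)-\frac\bx2-\omega\sum_jb_j\Big\|\leq\frac1{128}\,\E\|\gamma-\gamma_0\|_H\leq\frac{\omega\sqrt m}{8}.
$$
By Lemma \ref{linear}(b), the output is at mean distance at least $\omega\sqrt m/4$ from $\bx/2+\omega\sum_jb_j$. So the error is at least $\omega\sqrt m/8\geq\beta m^{-3/2}/16$.
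\end{proof}

We can now state the answer to our question.

\begin{Theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $n\geq2$ and $0<\varepsilon<1/2$:
\begin{itemize}
\item[(i)] $c\,(1-2\varepsilon)\,n\,\varepsilon^{-2/3}\leq N_{\rm ran}(n,\varepsilon)\leq C\,n\,\varepsilon^{-8}$.
\item[(ii)] $\exp\big((1-2\varepsilon)(n-1)/28\big)-2\leq N_{\rm det}(n,\varepsilon)\leq(12/\varepsilon)^{4n}$.
\end{itemize}
In particular, for fixed $\varepsilon<1/2$, we have $N_{\rm ran}(n,\varepsilon)=\Theta(n)$ and $N_{\rm det}(n,\varepsilon)=e^{\Theta(n)}$ as $n\to\infty$. For $\varepsilon\geq1/2$, both numbers are zero.
\end{Theorem}

\begin{proof}
The upper bound in (i) is Theorem \ref{algorithm} with $1/\tau=\lceil70/\varepsilon\rceil$. By Proposition \ref{ran}, the number $\nu=N_{\rm ran}(n,\varepsilon)/(n-1)$ satisfies $\nu\geq1-2\varepsilon$ and
$$
(c_0/\varepsilon)^{2/3}\leq1+8\nu\leq\frac{9\nu}{1-2\varepsilon},
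$$
which is the lower bound. Assertion (ii) follows from Propositions \ref{det} and \ref{net}, and the last claim from \eqref{trivial}.
\end{proof}

Theorem \ref{vilches} only requires $f$ to be finite at the origin. Under that hypothesis, randomization no longer avoids the exponential cost, even if $f$ is affine near $0$ with $\|\nabla f(0)\|\leq2$.

\begin{example}
Let $r=2\varepsilon<1$, let $w$ be uniform on the unit sphere, and put $f=\delta_{r\B}+\langle\bx-w,\cdot\rangle$. Then $\prox_f(\bx)=rw$, and a query at $x$ returns $\min\{r,\|x-\bx+w\|\}$. Fix the seed of a method, and let $x_1,\dots,x_N$ be its queries when every answer is $r$. By the monotonicity of surface area for convex sets, a ball of radius $r$ covers at most a fraction $r^{n-1}$ of the unit sphere. So, with probability at least $1-2Nr^{n-1}$, neither $w$ nor $-w$ is within $r$ of any $\bx-x_i$. On this symmetric event, the output is the same for $w$ and $-w$. The mean error is therefore at least $r(1-2Nr^{n-1})$, and error $\varepsilon$ requires $N\geq\frac14(2\varepsilon)^{1-n}$.
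\end{example}

The separation in Theorem \ref{main} carries over to the values of the function.

\begin{corollary}
Consider the functions $f\in\F$ with $\partial f(\bx)\cap\B\neq\emptyset$. For $0<\varepsilon<1$, a randomized method computes $f(\bx)$ with mean error at most $\varepsilon$ from $O(n\varepsilon^{-17})$ queries. A deterministic method needs more than $e^{(n-1)/288}-2$ queries to compute $f(\bx)$ with error below $1/108$, even if $\nabla f$ is known to exist and be nonexpansive.
\end{corollary}

\begin{proof}
By Proposition \ref{potential}, $f(\bx)$ is the maximum of $\Phi(x)=\langle x,\bx\rangle-u_f(x)-\frac12$. It is attained at $\bx+v\in2\B$ for $v\in\partial f(\bx)\cap\B$. Starting from $0$, perform $K$ steps of the projected gradient iteration
$$
x\mapsto\operatorname{proj}_{2\B}\big(x+\bx-\prox_f(x)\big).
$$
The last iterate maximizes $\Phi$ up to $2/K$ (see \cite[Theorem 3.1]{BT}). This map is nonexpansive. So, if each proximal point is computed with mean error $K^{-2}$, the last iterate moves by at most $1/K$ in the mean, and $\Phi$ changes by at most $3/K$. At the computed point $x$, approximate $u_f(x)=\int_0^1\langle\prox_f(tx),x\rangle dt$ by a Riemann sum with $K$ equally spaced nodes, with the same accuracy for each proximal point. The total mean error is $O(1/K)$. By Theorem \ref{main}(i), the $2K$ proximal points cost $O(nK^{17})$ queries.

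Now let a deterministic method use $N\leq e^{(n-1)/288}-2$ queries, so that $s^2\leq1/72$. Run it on $f_0=\frac16\|\cdot\|^2$, whose proximal operator is $\frac34I$. Let $Z$ consist of $0$, $\frac43\bx$ and the queried points, and take $a=a_+$ from Lemma \ref{mirror} with $\alpha^2=1/72$. For $h\in Z-Z$, the matrix $S=\frac12I-3aa^\top$ satisfies $\|Sh-h/2\|\leq\|h\|/2$, that is, $\langle Sh,h\rangle\geq\|Sh\|^2$. Let $g$ be given by Proposition \ref{interpolation}, and define $f\in\F$ by $u_f=\frac14\|\cdot\|^2+\frac12u_g$. Since $u_f$ is $\frac12$-strongly convex, $\frac12\|\cdot\|^2-f=\|\cdot\|^2-u_f^*$ is convex. So $\nabla f$ is nonexpansive, and in particular $\|\nabla f(\bx)\|\leq1$. On $Z$ we have $\prox_f=\frac34(I-2aa^\top)$, so the method gives the same output for $f$ and $f_0$. However,
$$
f(\bx)\geq\tfrac43-u_f\big(\tfrac43\bx\big)-\tfrac12=\tfrac16+\tfrac43\alpha^2=f_0(\bx)+\tfrac1{54},
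$$
so it errs by at least $1/108$ on one of them.
\end{proof}

\end{document}
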